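\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf A Pathwise Convergence Proof for Distributed Multi-Agent
Reinforcement Learning Based on Local Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed reinforcement learning with graph-induced local value functions is harder to analyze than its centralized counterpart because: (i) each agent discards part of the global reward; (ii) the remaining part is measured by a finite rollout and shared by finitely many consensus steps. In this paper, we give a short, self-contained proof of the main convergence theorem of Jing, Bai, George, Chakrabortty and Sharma for this method, with every constant as they state it. We continue each rollout forever and compare the implemented gradient estimator with an ideal one on the same trajectory. The ideal estimator is exactly unbiased, and one linear identity bounds the difference on every sample path. No noise model, smoothed local objective or moment analysis of the consensus iterates is needed. Separately, we show that the companion bound for truncated value functions fails as printed, and we obtain a corrected bound from the same proof.
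\end{abstract}

\section{Introduction}

Cooperative multi-agent reinforcement learning (MARL) seeks local policies that maximize the sum of the agents' returns. In a large network, estimating this sum at every agent is slow and noisy. Jing, Bai, George, Chakrabortty and Sharma \cite{source} replace it with a local value function (LVF), which contains only the rewards that the agent can influence. Their algorithm combines LVFs with local consensus and zeroth-order optimization (ZOO). Their main result, \cite[Theorem 1]{source}, gives explicit numbers of epochs, rollout steps and consensus steps that suffice for approximate stationarity. A proof has to answer two questions: (i) why the discarded rewards cause no bias; and (ii) how much error the finite rollouts and the inexact consensus introduce.

The first question is answered in \cite[Lemma 2]{source}, and earlier in \cite{acc}, by tracing dependence through the dynamics and comparing the Gaussian smoothings of the local and global objectives. Known local dependence is also exploited in multi-agent ZOO in \cite{tang}. Later gradient decompositions use Bayesian networks \cite{syed} or dependence graphs \cite{le}, and serve other algorithms.

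The second question takes up Lemmas 5--8 of \cite{source}. There, each observed return is split into a mean and a noise. The expected rollout error, the expected consensus error, the second moment of the consensus output and the second moment of the gradient estimator are then bounded in turn. The closest other analyses treat different settings: \cite{acc} has a finite horizon and no consensus, while Zhang and Zavlanos \cite{zz} use global consensus and residual feedback. We know of no proof of \cite[Theorem 1]{source} besides the original one.

In this paper, we compare the observed returns with the infinite-horizon returns of the \emph{same trajectory}, instead of with their expectations. The second question then becomes a deterministic one about a stochastic matrix acting on a bounded vector. The contributions are as follows.

(i). We prove \cite[Theorem 1]{source} from one short lemma (see Lemma \ref{le main} and Theorem \ref{th main}). The original proof uses five lemmas and several results of \cite{ns}. Ours uses only elementary calculus, linear algebra and probability.

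(ii). We reach the stated accuracy $\epsilon$. At the stated number of epochs, the last inequality of the original proof gives only $3\epsilon/2$ (see Remark \ref{re compare}).

(iii). As a by-product, we give a counterexample to the printed bound for truncated LVFs, \cite[Theorem 2]{source}, and prove a substitute (see Example \ref{ex counter} and Theorem \ref{th trunc}).

The individual tools are known. Rewards that a random choice cannot influence act as a baseline and can be dropped from a score-function estimator \cite{williams,schulman,spooner}. The Gaussian smoothing estimates are those of \cite{ns}. The telescoping step, which we share with \cite{source}, is the standard one of \cite{gl}; see \cite{as} for biased gradients. The contraction of averaging is classical \cite{xb}, and \cite{zz} already applies it sample by sample to bounded returns. What we add is the choice of comparison estimator, which lets one identity handle the rollout and consensus errors together.

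Section \ref{sec MARL} sets up the problem. Section \ref{sec LVF} recalls the algorithm and states the lemma and the main theorem. Section \ref{sec TLVF} treats truncated LVFs, and Section \ref{sec conclusion} concludes. Section \ref{sec appA} contains the whole proof of the main theorem. Section \ref{sec appB} contains the proof for the truncated case.

\textbf{Notation}: The agents form the set $\V=\{1,\dots,N\}$. For a directed graph $\G_X=(\V,\mathcal{E}_X)$, let $\I_i^X=\{j:(j,i)\in\mathcal{E}_X\}\cup\{i\}$. Every vertex is reachable from itself. For a vector $x$, $x_A$ is its restriction to the index set $A$, and $[x]_i$ is its entry indexed by $i$. The all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. A condition $T\geq\log_\rho x$ is read as $\rho^T\leq x$.

\section{Multi-Agent Reinforcement Learning}\label{sec MARL}

We use the model of \cite{source}. The agents are coupled by three arbitrary directed graphs: the state graph $\G_S$, the observation graph $\G_O$ and the reward graph $\G_R$. Agent $i$ has a policy parameter $\theta_i\in\mathbb{R}^{d_i}$, and $\theta=(\theta_1,\dots,\theta_N)\in\mathbb{R}^d$. The initial joint state $s(0)$ has distribution $\mathcal{D}$. At each time $t\geq0$:
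\begin{itemize}
\item the agents independently draw actions $a_i(t)\sim\pi_i^{\theta_i}(\cdot\mid s_{\I_i^O}(t))$;
\item agent $i$ receives the reward $r_i(t)=r_i(s_{\I_i^R}(t),a_{\I_i^R}(t))$;
\item the agents independently move to states $s_i(t+1)\sim\mathcal{P}_i(\cdot\mid s_{\I_i^S}(t),a_{\I_i^S}(t))$.
\end{itemize}
The state and action spaces may be finite or continuous. For a discount factor $\gamma\in(0,1)$, the returns and the global objective are
\begin{equation}\label{return}
R_j=\sum_{t=0}^\infty\gamma^tr_j(t),\qquad J(\theta)=\E_\theta\sum_{j\in\V}R_j .
\end{equation}
As $J$ need not be differentiable, stationarity is measured on $J^\delta(\theta)=\E[J(\theta+\delta u)]$, where $\delta>0$ and $u\sim\mathcal{N}(0,I_d)$.

\begin{assumption}\label{as bound}
There are constants $r_l,r_u$ with $r_l\leq r_i(t)\leq r_u$ for all $i$ and $t$.
\end{assumption}

\begin{assumption}\label{as Lip}
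$J$ is $L$-Lipschitz on $\mathbb{R}^d$, where $L>0$.
\end{assumption}

We write $J_l=r_l/(1-\gamma)$, $J_u=r_u/(1-\gamma)$ and $J_0=\max\{|J_l|,|J_u|\}$.

\section{Distributed RL Based on Local Value Functions}\label{sec LVF}

\subsection{Local Consensus and the Algorithm}

Let $\mathcal{R}_i^{SO}$ be the set of vertices reachable from $i$ in $\G_{SO}=\G_S\cup\G_O$. The LVF of agent $i$ is the expected total return of the agents in
\begin{equation}\label{IL}
\I_i^L=\{j\in\V:\I_j^R\cap\mathcal{R}_i^{SO}\neq\varnothing\}.
\end{equation}
This set contains $i$. Put $n_i=|\I_i^L|$ and $n_0=\max_in_i$.

A \emph{cluster} is a maximal strongly connected component of $\G_{SO}$. The agents $i$ of a cluster have the same set $\I_i^L$, and they share one consensus iteration among its members. We denote the weight matrix of this iteration by $C_i$. It is indexed by $\I_i^L$ and supported on the communication links, and it is the matrix called $C_0^l$ in \cite{source}.

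\begin{assumption}\label{as C}
Each $C_i$ is nonnegative, with $C_i\one=\one$ and $\one^\top C_i=\one^\top$.
\end{assumption}

Let $\rho_0=\max_i\|C_i-\one\one^\top/n_i\|$. Algorithm \ref{alg} is the algorithm of \cite{source}, with the consensus loop written as a matrix power.

\begin{algorithm}[htbp]
\caption{Distributed RL Algorithm of \cite{source}}\label{alg}
\textbf{Input}: Initial parameter $\theta^0$, step-size $\eta$, radius $\delta$, and integers $K\geq1$, $T_e\geq0$, $T_c\geq0$.\\
\textbf{For} $k=0,\dots,K-1$:
\begin{itemize}
\item[1.] Draw $s(0)\sim\mathcal{D}$ and $u^k\sim\mathcal{N}(0,I_d)$, independently of each other and of the past.
\item[2.] Run the system for $T_e$ steps with parameter $\theta^k+\delta u^k$. Agent $j$ records $W_j=\sum_{t<T_e}\gamma^tr_j(t)$.
\item[3.] Run $T_c$ consensus steps. Agent $i$ obtains $q_i=n_i\big[C_i^{T_c}W_{\I_i^L}\big]_i$.
\item[4.] Agent $i$ sets $g_i^k=q_iu_i^k/\delta$ and $\theta_i^{k+1}=\theta_i^k+\eta g_i^k$.
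\end{itemize}
\end{algorithm}

\subsection{Convergence Analysis}

For the analysis only, let the rollout of epoch $k$ continue forever with the same parameter. It then has returns $R_j$ as in (\ref{return}). Define the \emph{ideal estimator} $\hat g^k$ by
\begin{equation}\label{ideal}
\hat g_i^k=\frac{u_i^k}{\delta}\sum_{j\in\I_i^L}R_j,\qquad i\in\V .
\end{equation}
Let $\E_k$ denote expectation conditional on the epochs before $k$. The following lemma is all that we need to know about the network.

\begin{lemma}\label{le main}
Under Assumptions \ref{as bound} and \ref{as C}:

(i). $\E_k[\hat g^k]=\nabla J^\delta(\theta^k)$.

(ii). If $\tau\geq n_0^2J_0\max\{\gamma^{T_e},\rho_0^{T_c}\}$, then on every sample path
\begin{equation}\label{pathwise}
\|g^k\|\leq\frac{n_0J_0}{\delta}\|u^k\|,\qquad
\|g^k-\hat g^k\|\leq\frac{\sqrt2\,\tau}{\delta}\|u^k\| .
\end{equation}
\end{lemma}

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{th main}
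Suppose that Assumptions \ref{as bound}--\ref{as C} hold. Given $\epsilon>0$ and $\sigma_0\geq0$, put
\[
\delta=\frac{\epsilon}{L\sqrt d},\qquad
\eta=\frac{\epsilon^{1.5}}{d^{1.5}\sqrt K},\qquad
B=2\big(NJ_u-J^\delta(\theta^0)\big)+L^4n_0^2\big(\sigma_0^2+(1+\gamma^{T_e})^2J_0^2\big).
\]

(i). For every $\theta\in\mathbb{R}^d$, $|J^\delta(\theta)-J(\theta)|\leq\epsilon$.

(ii). If
\begin{equation}\label{conditions}
K\geq\frac{d^3B^2}{\epsilon^5},\qquad
T_e\geq\log_\gamma\frac{\epsilon^{1.5}}{2\sqrt2\,n_0^2LdJ_0},\qquad
T_c\geq\log_{\rho_0}\frac{\epsilon^{1.5}}{2\sqrt2\,n_0^2Ld(J_u-J_l+J_0)},
\end{equation}
then the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{goal}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla J^\delta(\theta^k)\|^2\leq\epsilon .
\end{equation}
\end{theorem}

\begin{remark}(Strength of the Statement)
The parameters, thresholds and conclusions are those of \cite{source}. Our Assumptions \ref{as bound}, \ref{as Lip} and \ref{as C} follow from Assumptions 5, 2 and 4 there, respectively, with $L=\sum_iL_i$. Connectivity of the communication graph matters only through $\rho_0$. In \cite{source}, $\sigma_0^2$ bounds the variance of each $W_j$ under a fixed policy. Here any $\sigma_0\geq0$ is allowed, including $0$.
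\end{remark}

\begin{remark}(Unbounded Observation Noise)
The theorem also holds if centered, possibly unbounded noise is added to the $W_j$, where centering is conditional on the past and on $u^k$, and each observation has conditional variance at most $\sigma_0^2$. Indeed, $g^k$ is linear in the observations, so $\E_k[g^k]$ does not change. Also, $q_i/n_i$ is a convex combination of the observations, so Jensen's inequality gives $\E_k\|g^k\|^2\leq n_0^2(J_0^2+\sigma_0^2)d/\delta^2$. Thus $J_0^2$ becomes $J_0^2+\sigma_0^2$ in (\ref{upper}) below, which $B$ still covers.
\end{remark}

\begin{remark}\label{re compare}(Comparison with the Original Proof)
Lemma \ref{le main}(i) replaces \cite[Lemma 2]{source} with the observation that the agents unreachable from $i$ form a closed system. Lemma \ref{le main}(ii) replaces \cite[Lemmas 5--8]{source}, and its proof takes no expectations. This also removes two difficulties. First, the second-moment calculation in \cite[Lemma 7]{source} treats the index maximizing $|W_j|$ as fixed, although it depends on the noise. Second, the original proof ends with the bound $d^{1.5}B/(\epsilon^{1.5}\sqrt K)+\epsilon/2$, which equals $3\epsilon/2$ at $K=d^3B^2/\epsilon^5$. The error in (\ref{pathwise}) is small enough to give $\epsilon$.
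\end{remark}

\section{Distributed RL with Truncated Local Value Functions}\label{sec TLVF}

This section is not needed for Theorem \ref{th main}. In the truncated method of \cite{source}, the clusters are strongly connected in $\G_{SO}$ but need not be maximal. Agent $i$ keeps only the set $\I_i^\kappa$ of those $j\in\I_i^L$ that can be reached from its cluster in at most $\kappa$ steps in $\G_{SOR}=\G_{SO}\cup\G_R$. Algorithm \ref{alg} is run with $\I_i^\kappa$ in place of $\I_i^L$, and $n_i,n_0,C_i,\rho_0$ now refer to these sets. Let $\bar n=\max_i|\I_i^L\setminus\I_i^\kappa|$.

Under (\ref{conditions}) with $4$ in place of $2\sqrt2$, \cite[Theorem 2]{source} bounds the left side of (\ref{goal}) by
\begin{equation}\label{printed}
\epsilon+\gamma^{\kappa+1}\bar nL_0\sqrt{dd_0}.
\end{equation}
Here $d_0=\max_id_i$ and $L_0=\max_iL_i$, where $\theta\mapsto\E_\theta[R_i\mid s(0)=s]$ is $L_i$-Lipschitz for every $s$. The next example shows that this bound can fail.

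\begin{example}\label{ex counter}
Let $\G_S$ be the path $1\to2\to3$, and let $\G_O$ and $\G_R$ have no edges. The agents communicate along the undirected path. Take $\gamma=1/2$, $\kappa=1$, $d_i=1$ and states in $[-1,1]$, with
\[
a_1(t)=\sin\theta_1,\quad s_2(t+1)=a_1(t),\quad s_3(t+1)=s_2(t),\quad r_1=r_2=0,\quad r_3=2s_3 .
\]
The state $s_1$ and the actions $a_2,a_3$ are constant. Then $R_3=2s_3(0)+s_2(0)+\sin\theta_1$, so $L=L_0=1$, and the assumptions of \cite[Theorem 2]{source} hold with $\bar n=1$. Since $\I_1^\kappa=\{1,2\}$, agent $1$ always obtains $q_1=0$ and never moves. Starting from $\theta^0=0$, we get $\|\nabla J^\delta(\theta^k)\|^2=e^{-\delta^2}=e^{-\epsilon^2/3}$ for all $k$. For $\epsilon=0.1$ this exceeds $0.99$, whereas (\ref{printed}) equals $0.1+\sqrt3/4<0.54$.
\end{example}

A valid bound uses the size of the discarded rewards.

\begin{theorem}\label{th trunc}
Under the hypotheses of Theorem \ref{th main}, with $4$ in place of $2\sqrt2$ in (\ref{conditions}), the truncated algorithm satisfies
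\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla J^\delta(\theta^k)\|^2\leq\epsilon+\frac83\beta^2,
\qquad\text{where }\ \beta=\frac{\gamma^{\lceil\kappa/2\rceil}\,\bar nJ_0Ld}{\epsilon}.
\]
\end{theorem}

The one additional ingredient is the finite speed at which influence spreads, as in \cite{qu}. The exponent $\lceil\kappa/2\rceil$ for policies that observe their neighbors also appears in \cite[Lemma 1]{wang}.

\section{Conclusions}\label{sec conclusion}

On every sample path, the LVF-based estimator is close to an exactly unbiased one. This fact and one telescoping sum prove the main theorem of \cite{source} with its stated constants. Truncating the LVFs adds one bias term to the same argument.

\section{Appendix A: Proofs of Lemma \ref{le main} and Theorem \ref{th main}}\label{sec appA}

{\it Proof of Lemma \ref{le main}.} We condition on the earlier epochs and omit the superscript $k$.

(i). We have $J^\delta(\theta)=(2\pi\delta^2)^{-d/2}\int J(x)e^{-\|x-\theta\|^2/(2\delta^2)}dx$. As $J$ is bounded, we may differentiate under the integral, which gives
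\begin{equation}\label{gradient}
\nabla J^\delta(\theta)=\E[J(\theta+\delta u)u]/\delta .
\end{equation}
Hence $\nabla_{\theta_i}J^\delta(\theta)=\sum_{j\in\V}\E_k[R_ju_i]/\delta$, and it remains to show that the terms with $j\notin\I_i^L$ vanish.

No edge of $\G_{SO}$ enters $U=\V\setminus\mathcal{R}_i^{SO}$ from outside. So, given $u$, the process $(s_U(t),a_U(t))_{t\geq0}$ is a Markov chain whose law depends on $u$ only through $u_U$. Since $i\notin U$, this process is independent of $u_i$. If $j\notin\I_i^L$, then $\I_j^R\subseteq U$ by (\ref{IL}), so $R_j$ is a function of this process and $\E_k[R_ju_i]=0$.

(ii). Fix $i$, and write $m=n_i$ and $C=C_i$. Regard $W$ and $R$ as vectors indexed by $\I_i^L$, and let $\bar R$ be the average of the entries of $R$. By Assumption \ref{as bound},
\[
\|W\|_\infty\leq J_0,\qquad \|R\|_\infty\leq J_0,\qquad \|W-R\|_\infty\leq\gamma^{T_e}J_0 .
\]
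A stochastic matrix does not increase $\|\cdot\|_\infty$. Thus $|q_i|\leq n_0J_0$, which gives the first bound in (\ref{pathwise}). Since $C\one=\one$,
\begin{equation}\label{identity}
q_i-m\bar R=m\big[C^{T_c}(W-R)\big]_i+m\big[C^{T_c}(R-\bar R\one)\big]_i .
\end{equation}
The first term has absolute value at most $m\gamma^{T_e}J_0\leq\tau/m$. The matrix $C$ preserves the subspace $\one^\perp$ and agrees with $C-\one\one^\top/m$ on it. Since $\|R-\bar R\one\|\leq\|R\|\leq\sqrt mJ_0$, the second term has absolute value at most $m^{1.5}\rho_0^{T_c}J_0\leq\tau/\sqrt m$, and it is zero if $m=1$. For $m\geq2$ we have $1/m+1/\sqrt m<\sqrt2$. So in all cases $|q_i-m\bar R|\leq\sqrt2\,\tau$. As $g_i-\hat g_i=(q_i-m\bar R)u_i/\delta$, the second bound follows. \QEDA

\medskip
{\it Proof of Theorem \ref{th main}.} Recall that $\E\|u\|^2=d$, and hence $\E\|u\|\leq\sqrt d$.

(i). By Assumption \ref{as Lip}, $|J^\delta(\theta)-J(\theta)|\leq L\delta\,\E\|u\|\leq\epsilon$.

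(ii). By (\ref{conditions}) and $J_u\geq J_l$, Lemma \ref{le main} applies with $\tau=\epsilon^{1.5}/(2\sqrt2Ld)$. Put $v^k=\nabla J^\delta(\theta^k)$, and note that $\|v^k\|\leq L$. By (\ref{gradient}) and Assumption \ref{as Lip}, $\nabla J^\delta$ is Lipschitz with constant $L\sqrt d/\delta$. Integrating it from $\theta^k$ to $\theta^{k+1}$ gives
\[
\eta\langle v^k,g^k\rangle\leq J^\delta(\theta^{k+1})-J^\delta(\theta^k)+\frac{L\sqrt d}{2\delta}\,\eta^2\|g^k\|^2 .
\]
By (\ref{pathwise}), the last term has mean at most $Ld^{1.5}\eta^2n_0^2J_0^2/(2\delta^3)=L^4n_0^2J_0^2/(2K)$. Summing over $k$ and using $J^\delta\leq NJ_u$, we obtain
\begin{equation}\label{upper}
\frac1K\sum_{k=0}^{K-1}\E\langle v^k,g^k\rangle
\leq\frac{2(NJ_u-J^\delta(\theta^0))+L^4n_0^2J_0^2}{2\eta K}
\leq\frac{B}{2\eta K}\leq\frac\epsilon2 ,
\end{equation}
where the last step is the condition on $K$. On the other hand, Lemma \ref{le main} gives $\|\E_k[g^k]-v^k\|\leq\sqrt2\,\tau\sqrt d/\delta=\sqrt\epsilon/2$. Therefore
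\begin{equation}\label{lower}
\E_k\langle v^k,g^k\rangle\geq\|v^k\|^2-\frac{\sqrt\epsilon}{2}\|v^k\|\geq\frac34\|v^k\|^2-\frac\epsilon4 ,
\end{equation}
because $(\|v^k\|-\sqrt\epsilon)^2\geq0$. Substituting (\ref{lower}) into (\ref{upper}) gives (\ref{goal}). \QEDA

\section{Appendix B: Proof of Theorem \ref{th trunc}}\label{sec appB}

Define $\hat g^k$ by (\ref{ideal}) with $\I_i^\kappa$ in place of $\I_i^L$. The proofs of Lemma \ref{le main}(ii) and of (\ref{upper}) are unchanged, now with $\tau=\epsilon^{1.5}/(4Ld)$. In particular, $\E_k\|g^k-\hat g^k\|\leq\sqrt{\epsilon/8}$. By Lemma \ref{le main}(i),
\[
v_i^k-\E_k[\hat g_i^k]=\frac1\delta\sum_{j\in\I_i^L\setminus\I_i^\kappa}\ \sum_{t\geq0}\gamma^t\,\E_k[r_j(t)u_i^k].
\]
A chain of dependence from an action to $r_j(t)$ crosses at most one state edge and one observation edge per time step, and then at most one reward edge. So the law of $r_j(t)$ involves only the policies of agents that reach $j$ within $2t+1$ steps in $\G_{SOR}$. For $j$ in the sum, the distance from $i$ to $j$ is at least $\kappa+1$. Hence $r_j(t)$ is independent of $u_i^k$ when $t<\kappa/2$, and these terms vanish.

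The remaining discounted rewards have total absolute value at most $\bar n\gamma^{\lceil\kappa/2\rceil}J_0$. It follows that $\|v^k-\E_k[\hat g^k]\|\leq\bar n\gamma^{\lceil\kappa/2\rceil}J_0\sqrt d/\delta=\beta$. Using $xy\leq x^2/8+2y^2$ twice, we get
\[
\E_k\langle v^k,g^k\rangle\geq\|v^k\|^2-\big(\sqrt{\epsilon/8}+\beta\big)\|v^k\|
\geq\frac34\|v^k\|^2-\frac\epsilon4-2\beta^2 .
\]
Substituting this into (\ref{upper}) proves the theorem. \QEDA

\begin{thebibliography}{99}

\bibitem{source}
G.~Jing, H.~Bai, J.~George, A.~Chakrabortty, and P.~K. Sharma, ``Distributed multi-agent reinforcement learning based on graph-induced local value functions,'' arXiv:2202.13046, 2022. Statements and numbering refer to the arXiv text.

\bibitem{acc}
G.~Jing, H.~Bai, J.~George, A.~Chakrabortty, and P.~K. Sharma, ``Distributed cooperative multi-agent reinforcement learning with directed coordination graph,'' in \emph{American Control Conference}, 2022, arXiv:2201.04962.

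\bibitem{tang}
Y.~Tang, Z.~Ren, and N.~Li, ``Zeroth-order feedback optimization for cooperative multi-agent systems,'' arXiv:2011.09728, 2020.

\bibitem{syed}
S.~P.~Q. Syed and H.~Bai, ``Structured cooperative multi-agent reinforcement learning: a Bayesian network perspective,'' arXiv:2510.09937, 2025.

\bibitem{le}
B.~G. Le and V.~C. Ta, ``Explicit credit assignment through local rewards and dependence graphs in multi-agent reinforcement learning,'' arXiv:2601.21523, 2026.

\bibitem{zz}
Y.~Zhang and M.~M. Zavlanos, ``Cooperative multi-agent reinforcement learning with partial observations,'' \emph{IEEE Transactions on Automatic Control}, doi:10.1109/TAC.2023.3288025, arXiv:2006.10822.

\bibitem{ns}
Y.~Nesterov and V.~Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Foundations of Computational Mathematics}, vol.~17, no.~2, pp. 527--566, 2017.

\bibitem{williams}
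R.~J. Williams, ``Simple statistical gradient-following algorithms for connectionist reinforcement learning,'' \emph{Machine Learning}, vol.~8, pp. 229--256, 1992.

\bibitem{schulman}
J.~Schulman, N.~Heess, T.~Weber, and P.~Abbeel, ``Gradient estimation using stochastic computation graphs,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{spooner}
T.~Spooner, N.~Vadori, and S.~Ganesh, ``Factored policy gradients: Leveraging structure for efficient learning in MOMDPs,'' arXiv:2102.10362, 2021.

\bibitem{gl}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM Journal on Optimization}, vol.~23, no.~4, pp. 2341--2368, 2013.

\bibitem{as}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{xb}
L.~Xiao and S.~Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Systems \& Control Letters}, vol.~53, no.~1, pp. 65--78, 2004.

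\bibitem{qu}
G.~Qu, A.~Wierman, and N.~Li, ``Scalable reinforcement learning of localized policies for multi-agent networked systems,'' in \emph{Learning for Dynamics and Control}, 2020, pp. 256--266.

\bibitem{wang}
D.~Wang, P.~Dai, W.~Yu, and W.~Ren, ``Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces,'' arXiv:2607.18554, 2026.

\end{thebibliography}
\end{document}
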